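# A Short Proof of the MAP Bound for Group Testing with Prior Statistics, and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the sufficiency bound of Portnoy, Solomon and Cohen for Maximum A Posteriori (MAP) decoding in non-adaptive Group Testing (GT) with a correlated prior. The bound is stated for every prior, and in that generality it is false: for a stationary Gilbert–Elliott prior, the prescribed number of tests can leave a limiting error probability of at least 1/3 under any design. We prove the bound, with its threshold unchanged, whenever the self-information of the prior obeys a one-sided law of large numbers. The proof consists of one exact collision probability and one counting inequality. Refining the same argument, we characterize the priors for which the original conclusion holds under a Bernoulli design.

## I. Introduction

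Group Testing (GT), which goes back to Dorfman [1], identifies $K$ defective items among $N$ by testing pools of items. In the non-adaptive version, all pools are chosen before any outcome is seen. When $K$ is fixed and the defective set is uniform, about $K\log_2N$ random pools suffice. This can be shown with error exponents [2], with information-density thresholds [3], or by the direct union bound of Sebő [4], developed further by Aldridge, Baldassini and Gunderson [5].

Prior statistics can reduce the number of tests. Li et al. [6] treat independent items with unequal probabilities. Lau, Scarlett and Sun [7] study approximate recovery when the defective set is uniform over a given family. Ravi and Shomorony [8] consider Markov priors with a growing number of defectives. The closest work is that of Portnoy, Solomon and Cohen [9], whose Theorem 5 asserts that, for $K=O(1)$ and any prior, the MAP error probability vanishes once

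$$T\ \ge\ (1+\varepsilon)\max_{1\le i\le K}\frac Ki\,H(S_2\mid S_1).\tag{1}$$

Here $(S_1,S_2)$ splits the defective set into parts of sizes $K-i$ and $i$. Their argument derives a Gallager-type bound, differentiates a channel function and a source function, controls a Taylor remainder, and imports a mutual information estimate.

In this work, we replace all of those steps by a short counting argument. We cannot prove the assertion exactly as printed, because it is false (Proposition 1). We show instead that, for every prior, condition (1) bounds the error by an exponentially small term plus the upper tails of the self-information (Theorem 1). We then give a necessary and sufficient condition for the original conclusion (Theorem 2).

The ingredients are classical. The collision probability and the design parameter come from the analysis of the uniform prior in [4] and [5, Lemmas 8 and 9]. Counting only the candidates at least as likely as the true one is standard in source coding; see [10, Theorem 4]. So is the need for concentration when entropy is used to size a fixed-length code [11, Ch. 1]. Theorem 2 adapts the information-spectrum bounds of [3, Theorems 1 and 2] and [11] to non-uniform defective sets. Our contribution is to combine these ideas to shorten and correct the result of [9].

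Section II sets up the model, and Section III states the results. Section IV contains the proof of the sufficiency bound and the Gilbert–Elliott calculations. Section V concludes.

## II. Problem Formulation

The defective set $\mathcal K$ has an arbitrary distribution $P$ on the $K$-subsets of $\{1,\dots,N\}$. The testing matrix $\mathbf X\in\{0,1\}^{T\times N}$ has i.i.d. Bernoulli$(p)$ entries and is independent of $\mathcal K$. For a set $S$, let $Y(S)$ be the Boolean OR of its columns. Given $\mathbf X$ and $Y=Y(\mathcal K)$, the MAP decoder returns a most probable $K$-set $S$ with $Y(S)=Y$, breaking ties by any fixed rule. We write $P_e$ for its error probability, averaged over $\mathcal K$ and $\mathbf X$. Logarithms are binary, $h$ is the binary entropy, and limits are taken as $N\to\infty$.

For $A\subseteq S$ with $P(S)>0$, define

$$w(A)\triangleq\sum_{S'\supseteq A}P(S'),\qquad \imath(S\mid A)\triangleq\log\frac{w(A)}{P(S)}\ \ge 0 .$$

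For $1\le i\le K$, let $S_1$ be a uniformly random $(K-i)$-subset of $\mathcal K$, chosen independently of $\mathbf X$, and let $S_2=\mathcal K\setminus S_1$. By Bayes' rule,

$$\Pr(\mathcal K=S\mid S_1=A)=2^{-\imath(S\mid A)}.\tag{2}$$

The conditional self-information, its mean, and the threshold in (1) are therefore

$$\imath_i\triangleq\imath(\mathcal K\mid S_1),\qquad H_i\triangleq\mathbb E[\imath_i]=H(S_2\mid S_1),\qquad M\triangleq\max_{1\le i\le K}\frac KiH_i .$$

**Remark 1.** The double sum written for this entropy in [9, Sec. IV-D] gives every partition of $S$ the full weight $P(S)$. Read literally, it equals $\binom KiH_i$. That reading only makes (1) more demanding, so Theorem 1 covers it too. Proposition 1 also holds under both readings.

## III. Main Results

### A. Analytical Results

**Theorem 1.** *Let $p=1-2^{-1/K}$, let the prior be arbitrary, and suppose that $T\ge(1+\varepsilon)M$ for some $\varepsilon>0$. Then, with $\gamma\triangleq\frac{\varepsilon T}{2K(1+\varepsilon)}$,*

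$$P_e\ \le\ 2^{K-\gamma}+\sum_{i=1}^K\binom Ki\Pr(\imath_i>H_i+\gamma).\tag{3}$$

*In particular, for fixed $\varepsilon$, $K=O(1)$ and $T\to\infty$, we have $P_e\to0$ provided that*

$$\max_{i}\ \Pr(\imath_i>H_i+\delta T)\to0\quad\text{for every }\delta>0.\tag{4}$$

**Remark 2.** Condition (4) is a one-sided form of information stability. By Chebyshev's inequality, it holds if $\operatorname{Var}(\imath_i)=o(T^2)$ for each $i$. By Markov's inequality, it holds for every prior if $M=o(T)$. The requirement $T\to\infty$, implicit in the proof in [9], is automatic when $M\to\infty$.

Condition (4) cannot simply be dropped, even for the model that [9] uses to illustrate the bound.

**Proposition 1.** *There is a sequence of stationary Gilbert–Elliott priors, conditioned on $K=2$, with the following property. For every $0<\varepsilon<1/2$, any design and decoder using $T=\lceil(1+\varepsilon)M\rceil$ tests has error probability at least $1/3-o(1)$.*

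The next result identifies exactly when a given threshold works.

**Theorem 2.** *Fix $K$ and any $p\in(0,1)$, and put $I_i\triangleq(1-p)^{K-i}h\big((1-p)^i\big)$. For any sequence of priors and any $m=m_N\to\infty$, the following are equivalent.*

*(a) For every $\varepsilon>0$ and every sequence $T\ge(1+\varepsilon)m$, we have $P_e\to0$.*

*(b) For every $i$ and every $\delta>0$, we have $\Pr\big(\imath_i>(1+\delta)I_i\,m\big)\to0$.*

The proof is in the Appendix and is not needed for Theorem 1.

### B. Discussion

When $M\to\infty$, Theorem 2 with $m=M$ establishes the conclusion of [9, Theorem 5] for every prior and every fixed Bernoulli parameter for which that conclusion is true. When $M$ is bounded, any $T\to\infty$ suffices by Remark 2. Bounded $K$ reduces to fixed $K$ by passing to subsequences.

The gap in the original argument is in the Taylor step. Gallager's parameter $\rho$ is chosen there below a bound involving the second derivative of the source function. This derivative depends on $N$: for $i=K$ and $\rho=0$, it is proportional to $\operatorname{Var}(\imath_K)$. Hence $\rho$ cannot in general be held fixed, and the resulting exponent need not diverge.

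The design parameter also needs a small correction. We use $p=1-2^{-1/K}=(\ln2)/K+O(K^{-2})$, whereas [9] uses $(\ln 2)/K$. Our choice is forced by the threshold $M$. For the uniform prior, both $M$ and $\imath_K$ equal $K\log N+O(1)$, so condition (b) requires $I_K=1$, that is, $(1-p)^K=1/2$. For any other $p$, including $(\ln2)/K$, one may take $m=\max_iH_i/I_i$ in Theorem 2. If $m\to\infty$ and (4) holds with $m$ in place of $T$, this gives the mutual information form of the bound that appears inside the proof in [9].

## IV. MAP Bound for General Correlated Priors

We first bound the error probability for any number of tests, then deduce Theorem 1, and finally turn to the Gilbert–Elliott model.

### A. Probability of Error

**Lemma 1.** *For $p=1-2^{-1/K}$, any prior and any $T$,*

$$P_e\le\sum_{i=1}^K\binom Ki\,\mathbb E\Big[\min\big\{1,\ 2^{\,\imath_i-iT/K}\big\}\Big].$$

*Proof.* Condition on $\mathcal K=S$. Call a $K$-set $S'\ne S$ a *rival* if $P(S')\ge P(S)$. An error requires a rival with $Y(S')=Y(S)$. Group the rivals by their intersection $A=S'\cap S$, and write $|A|=K-i$.

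Each rival in the group of $A$ has mass at least $P(S)$, and together they have mass at most $w(A)$. The group therefore has at most $2^{\imath(S\mid A)}$ members.

Fix one member $S'$. A test is negative for $S$ with probability $(1-p)^K=\frac12$, and likewise for $S'$. It is negative for both with probability $(1-p)^{K+i}=\frac12\,2^{-i/K}$. By inclusion–exclusion, it is positive for both with that same probability. The tests are independent, so

$$\Pr\big(Y(S')=Y(S)\big)=2^{-iT/K}.$$

A union bound within each group, followed by one over the groups, gives

$$\Pr(\text{error}\mid\mathcal K=S)\le\sum_{i=1}^K\ \sum_{A\subset S,\ |A|=K-i}\min\big\{1,\ 2^{\,\imath(S\mid A)-iT/K}\big\}.$$

Averaging over $S$ proves the lemma, since $S_1$ is uniform over the $\binom Ki$ sets in the inner sum. ∎

### B. Sufficiency Bound

*Proof of Theorem 1.* The hypothesis gives $H_i\le\frac{iT}{K(1+\varepsilon)}$, so $iT/K\ge H_i+2\gamma$. The minimum in Lemma 1 is thus at most $2^{-\gamma}$ when $\imath_i\le H_i+\gamma$, and at most $1$ otherwise. This proves (3). For fixed $\varepsilon$ and bounded $K$, we have $\gamma=\Theta(T)\to\infty$, so the right-hand side of (3) vanishes under (4). ∎

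### C. Gilbert–Elliott Calculations

Let the item states form a two-state Markov chain, with transition probabilities $q$ from $0$ to $1$ and $s$ from $1$ to $0$. The first item is defective with the stationary probability $\pi=q/(q+s)$. The prior $P$ is the law of the defective set conditioned on its size being a fixed number $K$.

If $q,s\in(0,1)$ are fixed, then (4) holds. Indeed, a path with $K$ ones has at most $2K$ transitions other than $0\to0$, so its probability is $\Theta((1-q)^N)$. Hence $P(S)=\Theta(N^{-K})$ and $\imath_i=i\log N+O(1)$, uniformly over all sets. The failure arises when the expected number of defectives is of constant order.

*Proof of Proposition 1.* Take $q=1/N$ and $s=1/2$, so that the expected number of defectives $N\pi$ tends to $2$. Before conditioning, a given pair avoiding items $1$ and $N$ is the defective set with probability

$$
\begin{aligned}
(1-\pi)(1-q)^{N-4}\,q(1-s)s&\sim\frac1{4eN}&&\text{if it is adjacent,}\\
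(1-\pi)(1-q)^{N-5}\,(qs)^2&\sim\frac1{4eN^2}&&\text{otherwise.}
\end{aligned}
$$

Containing item $1$ or $N$ changes these values by a bounded factor, and such pairs form an $O(1/N)$ fraction of each type. There are $N-1$ adjacent pairs and $(1+o(1))N^2/2$ others, so the total masses of the two types tend to $1/(4e)$ and $1/(8e)$.

After conditioning on $K=2$, we have $w(\emptyset)=1$ and $w(\{j\})=\Theta(1/N)$ for every item $j$. This gives the following estimates, uniformly within each row.

| Type of pair | Total mass | $P(S)$ | $\imath_1$ | $\imath_2$ |
|---|---|---|---|---|
| adjacent | $2/3+o(1)$ | $\Theta(N^{-1})$ | $O(1)$ | $\log N+O(1)$ |
| non-adjacent | $1/3+o(1)$ | $\Theta(N^{-2})$ | $\log N+O(1)$ | $2\log N+O(1)$ |

Therefore $H_1\sim\frac13\log N$, $H_2\sim\frac43\log N$, and

$$M=\max\{2H_1,H_2\}\sim\tfrac43\log N.$$

The literal reading in Remark 1 gives $\max\{4H_1,H_2\}$, which has the same asymptotics. In either case, $\varepsilon<1/2$ implies $2^T=o(N^2)$.

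A fixed design and decoder can correctly recover at most $2^T$ sets, one for each outcome vector. The non-adjacent pairs among them have total mass $O(2^T/N^2)=o(1)$. The error probability is thus at least $1/3-o(1)$. This estimate is uniform over designs and decoders, so it also holds for random ones. ∎

## V. Conclusions and Future Work

The MAP threshold of [9] follows from two facts: at most $2^{\imath(S\mid A)}$ rivals meet the true set in $A$, and each survives the tests with probability exactly $2^{-iT/K}$. Replacing the self-information by its mean needs an additional hypothesis, and Theorem 2 determines exactly when the resulting threshold is valid for Bernoulli designs. A natural next question is the corresponding characterization for designs that may depend on the prior.

## Appendix: Proof of Theorem 2

For $|A|=K-i$, let $Q_A(y)$ be the probability, given the columns of $A$, that their OR with $i$ fresh Bernoulli$(p)$ columns equals $y$. Thus $Q_A$ is a distribution on $\{0,1\}^T$ determined by $\mathbf X$. Put $J_i\triangleq-\log Q_{S_1}(Y)$ and $x\triangleq(1-p)^i$.

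Given $(\mathcal K,S_1)$, the variable $J_i$ is a sum of $T$ i.i.d. terms. A test contributes $0$ if it meets $S_1$, contributes $-\log x$ if it misses $\mathcal K$, and contributes $-\log(1-x)$ otherwise. The law of a term depends only on $(K,i,p)$, and its mean is $I_i$. Hence

$$J_i/T\to I_i\quad\text{in probability as }T\to\infty.\tag{5}$$

*(b) implies (a).* Repeat the proof of Lemma 1, now conditioning also on the columns of $S$. A rival in the group of $A$ has $i$ independent columns outside $S$, so it produces $Y(S)$ with probability $Q_A(Y(S))$. The same count gives

$$P_e\le\sum_{i=1}^K\binom Ki\,\mathbb E\Big[\min\big\{1,\ 2^{\,\imath_i-J_i}\big\}\Big].$$

By (b) with $\delta=\varepsilon/2$, with probability tending to one we have

$$\imath_i\le\frac{1+\varepsilon/2}{1+\varepsilon}\,I_iT.$$

Since $I_i>0$, (5) shows that $\imath_i-J_i\to-\infty$ in probability. Bounded convergence gives $P_e\to0$.

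*(a) implies (b).* Fix $i$ and $\gamma>0$, and condition on $\mathbf X$ and $S_1=A$. Consider the correctly decoded sets $S\supseteq A$ for which

$$\imath(S\mid A)>-\log Q_A(Y(S))+\gamma.$$

By (2), each has conditional probability less than $2^{-\gamma}Q_A(Y(S))$. Correctly decoded sets have distinct outcome vectors, so these probabilities sum to at most $2^{-\gamma}$. Averaging gives

$$\Pr(\imath_i>J_i+\gamma)\le P_e+2^{-\gamma}.$$

Now take $T=\lceil(1+\delta/2)m\rceil$ and $\gamma=\sqrt m$. The right-hand side tends to zero by (a). By (5), $J_i+\gamma\le(1+\delta)I_i\,m$ with probability tending to one, and (b) follows. ∎
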